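# The Price of an Unknown Boundary in Network Lasso Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task linear bandits on a known weighted graph of $n$ users, whose $d$-dimensional preference vectors are constant on $k$ unknown connected clusters. Let $W$ be the weight of the edges between clusters and $\lambda$ the smallest cut inside a cluster. For i.i.d. contexts with well-conditioned greedy arms, we prove an oracle inequality with effective dimension

$$D=kd+k\log(en/k)+W/\lambda .$$

The boundary term has no logarithm, no factor $d$, and no dependence on centrality or isoperimetry. A lower bound for spherical contexts matches all three terms, in the worst case over unit-weight graphs with $k\ge2$ and $k\lambda\le W\le n/6$, once the sample is large enough. Our policy is not computationally efficient. Its regret is $O(\sqrt{DT})$, which is optimal in the same sense when $d\ge\log n$. The main tool is a new container theorem for highly connected sets, which extends the counting bound for important separators in approximate form.

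## 1 Introduction

A recommender system with access to a social network can hope to learn one model per community instead of one per user. The network does not say where a community ends, so some of the data must be spent on locating the boundaries.

Dhouib et al. [2025] formalize this setting in *Network Lasso Bandits*. Their oracle inequality involves the boundary weight $W$, the minimum topological centrality index $c$ of the clusters, and an isoperimetric ratio. Their regret bound requires $W/\sqrt c\to0$, and they leave lower bounds open. Our comments and theorem numbers refer to the preprint version of that work.

We ask what the best possible oracle inequality is. Counting partitions, or passing to a spanning tree, charges the boundary $(W/\lambda)\log n$. The number of partitions can indeed be that large on a logarithmic scale. We show that the logarithm is nevertheless paid only once per cluster.

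Our contributions are the following.

- We prove a container theorem. In any weighted graph, one random set with boundary at most $19F$ contains each $\lambda$-connected set through a given vertex, of boundary at most $F$, with probability at least $e^{-73F/\lambda}$.
- For well-conditioned i.i.d. contexts, we deduce an oracle inequality with dimension $D$ and regret $O(\sqrt{DT})$. These hold on every graph, without knowledge of $k$, $W$ or $\lambda$.
- We prove worst-case lower bounds in the range given in the abstract. They hold even when every cluster has centrality of order at least $\lambda$.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the policy, Section 5 states the results, and Section 6 gives examples. Proofs are in the appendix.

## 2 Related work

**Bandits on user graphs.** Cesa-Bianchi et al. [2013] use Laplacian smoothness, and Gentile et al. [2014] cluster users online. Herbster et al. [2021] bound adversarial regret through a resistance-weighted cut, up to logarithmic factors. The model closest to ours is that of Dhouib et al. [2025].

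**Piecewise constant signals.** The closest statistical result is due to Fan and Guan [2018]. Their spanning-tree weights, combined with tree packing, give scalar denoising risk $O((1+W/\lambda)\log n)$ on a $\lambda$-connected graph. They show that a logarithm is necessary for their class, which does not limit the number of connected pieces separately. We remove it from the boundary term when that number is $k$. Our passage from local entropy to risk follows Le Cam [1973] and Barron et al. [1999].

**Families of small cuts.** A $\lambda$-connected graph has $n^{O(F/\lambda)}$ cuts of weight at most $F$ [Karger, 2000; Cong and Xu, 2026]. Kleinberg et al. [2008] give detection sets whose size scales with $F/\lambda$. Easo et al. [2024] count minimal cutsets independently of the graph size under a resistance condition, which we do not assume.

For unit weights, there are at most $4^F$ important separators of size at most $F$ [Marx, 2006; Chen et al., 2009]. See Anand et al. [2025] and Kenig [2025] for extensions. We know of no version whose exponent is divided by the connectivity of the enclosed set. From that theory we borrow the idea of guessing vertices that raise a minimum cut. Our use of edge clocks follows the random contraction method.

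## 3 Problem setting

The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ vertices, at least one edge, and weights $w_e>0$. The preference matrix $\Theta\in\mathbb R^{n\times d}$ has rows $\theta_v$ with $\|\theta_v\|\le1$.

At round $t$, a uniformly random user $v(t)$ arrives with a finite action set $\mathcal A(t)$. The learner chooses $x(t)\in\mathcal A(t)$ and observes $y(t)=\langle\theta_{v(t)},x(t)\rangle+\eta(t)$. The noise is 1-sub-Gaussian conditionally on everything before it. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal A(t)}\langle\theta_{v(t)},x-x(t)\rangle .$$

**Assumption 1 (i.i.d. action sets).** The action sets are i.i.d. subsets of the unit ball. The user, the action set and the past are independent.

Let $x_u$ maximize $\langle u,x\rangle$ over the action set, with a fixed rule for ties, and put $x_0=x_{e_1}$.

**Assumption 2 (Well-conditioned greedy arms).** There are known $\gamma>0$ and $\chi\ge1$ such that $\gamma I\preceq\mathbb E[x_ux_u^\top]\preceq\chi\gamma I$ for all $u$.

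For contexts with a density, such constants exist under the assumptions of Dhouib et al., by Lemma 10 of Oh et al. [2021].

Our lower bounds use the *spherical model*: $d\ge2$, two independent arms uniform on the unit sphere, and standard Gaussian noise. Negating both arms exchanges the chosen and rejected arms, so they have the same second moment. Hence $\gamma=1/d$ and $\chi=1$.

**Assumption 3 (Piecewise constant signal).** $\Theta$ is constant on each cluster of a partition $\mathcal P$ of $\mathcal V$ into connected sets.

Write $w(A,B)$ for the weight between disjoint sets, $\partial A$ for the edges leaving $A$, and $\partial\mathcal P$ for the edges between clusters.

**Definition 1 (Connectivity and dimension).** A set $S$ is *$\lambda$-connected* if $w(A,S\setminus A)\ge\lambda$ for every nonempty $A\subsetneq S$. Singletons are $\lambda$-connected for every $\lambda$. For a partition into $k$ connected clusters, let $\lambda(\mathcal P)\in(0,\infty]$ be the largest $\lambda$ valid for all clusters, and set

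$$D(\mathcal P)=kd+k\log\frac{en}{k}+\frac{w(\partial\mathcal P)}{\lambda(\mathcal P)} .$$

Let $\mathcal T_D$ be the set of matrices that are constant on the clusters of some $\mathcal P$ with $D(\mathcal P)\le D$.

## 4 Algorithm

Put $\|Z\|_n^2=\|Z\|_F^2/n$. For integers $t,D\ge1$, consider the matrices of $\mathcal T_D$ with rows in the unit ball. Let $\mathcal N_{t,D}$ be a maximal subset of them whose pairwise $\|\cdot\|_n$-distances exceed $\sqrt{D/(\chi\gamma t)}$. Let $\alpha=C_1\log(e\chi)$, for a sufficiently large universal constant $C_1$.

**Algorithm 1: Penalized net policy**

Start from $\hat\Theta(0)=0$. At round $t$:

1. Observe $v(t)$ and $\mathcal A(t)$.
2. Play $x_u$ for $u=\hat\theta_{v(t)}(t-1)$, and observe $y(t)$.
3. Obtain $\hat\Theta(t)$ by minimizing, over $D\ge1$ and $\tilde\Theta\in\mathcal N_{t,D}$,
$$\sum_{s\le t}\big(y(s)-\langle\tilde\theta_{v(s)},x(s)\rangle\big)^2+\alpha D .$$

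## 5 Analysis

### 5.1 Notation and relation to centrality

The letter $C$ denotes universal positive constants, and $\overline\Theta_{\mathcal P}$ replaces each row by its cluster mean.

Dhouib et al. define the centrality of a cluster as $\min_v1/L^\dagger_{vv}$, where $L$ is its Laplacian with conductances $w_e^2$. Let $c$ be the minimum over clusters. Every effective resistance inside a cluster is at most $4/c$, so every internal cut has $\sum_e w_e^2\ge c/4$. Thus

$$\lambda(\mathcal P)\ge\sqrt c/2\quad\text{in general},\qquad \lambda(\mathcal P)\ge c/4\quad\text{for unit weights}.$$

Our boundary term is therefore at most twice their ratio $W/\sqrt c$, and it need not be small.

### 5.2 Containers for highly connected sets

Give the vertices arbitrary masses $\mu(v)\ge0$, and put $f(A)=w(\partial A)+\mu(A)$. Fix a vertex $r$ and numbers $\lambda,F>0$. A *target* is a $\lambda$-connected set $S\ni r$ with $f(S)\le F$.

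**Theorem 1 (Containers).** *There is a random set $U$, always satisfying $f(U)\le19F$, such that every target $S$ has*

$$\mathbb P(S\subseteq U)\ge e^{-73F/\lambda}.$$

The container is built from pieces. Each piece is the union of all nearly minimum cuts around some guessed vertices. Either a constant fraction of its boundary leads into $S$, so that another guess is cheap, or removing it uses up part of the budget $f(S)$. Edge clocks choose where each piece starts, at constant amortized cost.

We apply the theorem with masses that measure distance to a reference matrix.

**Proposition 1 (Local entropy).** *There is a universal $C_0$ such that, for $D\ge1$, any Frobenius ball of radius $\rho$ contains at most $e^{C_0D}$ points of $\mathcal T_D$ with pairwise distances greater than $\rho/2$.*

### 5.3 Oracle inequality

**Theorem 2 (Oracle inequality).** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $t\ge1$,*

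$$\mathbb E\|\hat\Theta(t)-\Theta\|_n^2\le\min_{\mathcal P}\left\{12\chi\|\Theta-\overline\Theta_{\mathcal P}\|_n^2+C\log(e\chi)\frac{D(\mathcal P)}{\gamma t}\right\},$$

*where the minimum is over all partitions into connected clusters.*

In the spherical model under Assumption 3, the bound is $O(dD(\mathcal P)/t)$. For comparison, testing the empirical restricted eigenvalue condition of Dhouib et al. on constant signals forces $\phi^2\le1/(nd)$. Their Theorem 1 thus gives at best $O(nd^2/t)$ in this norm. We replace $nd$ by $D(\mathcal P)$.

### 5.4 Regret bound

**Theorem 3 (Regret bound).** *Under Assumptions 1 to 3, Algorithm 1 satisfies, for every $T\ge1$,*

$$\mathcal R(T)\le C\sqrt{\chi\log(e\chi)\,D(\mathcal P)\,T}.$$

### 5.5 Lower bounds

**Theorem 4 (Lower bounds).** *Consider the spherical model. Let $k\ge2$ and $\lambda\ge1$ be integers, with $k\lambda\le W\le n/6$ and $T\ge nd(d+\log n)$. Let $\mathcal I$ consist of the instances on simple unit-weight $n$-vertex graphs that satisfy Assumption 3 with*

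$$|\mathcal P|\le k,\qquad w(\partial\mathcal P)\le W,\qquad\lambda(\mathcal P)\ge\lambda,\qquad c\ge\lambda/5 .$$

*For every policy and every estimator $\hat\Theta$ based on $T$ rounds,*

$$\sup_{\mathcal I}\mathbb E\|\hat\Theta-\Theta\|_n^2\ge\frac{d}{CT}\Big(kd+k\log\frac{en}k+\frac W\lambda\Big),\qquad
\sup_{\mathcal I}\mathcal R(T)\ge\frac1C\sqrt{T\Big(kd+\frac W\lambda\Big)} .$$

In this range, Theorem 2 is optimal up to a universal constant, with or without the centrality restriction. Theorem 3 is optimal whenever $k\log(en/k)=O(kd+W/\lambda)$, in particular when $d\ge\log n$.

## 6 Examples

**Counting and centrality both lose.** Join two vertices by $m$ paths, each with $\ell\ge2$ edges of weight $\lambda$. Cutting one edge per path gives $\ell^m$ partitions into two $\lambda$-connected clusters. A union bound pays $m\log\ell$, and $W/\sqrt c$ is at least of order $m\sqrt\ell$. Our boundary term is $m$.

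**Connectivity of the graph is not enough.** Family III in Appendix B.5 has a $\lambda$-connected graph, two distinct preference vectors, and boundary $(k-1)\lambda$. Its estimation error nevertheless has dimension $k\log(en/k)$. The parameter $k$ must count connected clusters, not distinct vectors.

**The exponent in Theorem 1 has the right order.** Take a complete binary tree of depth $\ell$, with all weights and masses equal to $\lambda$. Each root-to-leaf path is a target for $F=(2\ell+1)\lambda$. A container has at most $19(2\ell+1)$ vertices, so some path is contained with probability at most $19(2\ell+1)2^{-\ell}$.

**Centrality cannot divide the leading regret term.** Join two cliques of size $n/2$ by one edge, fix $d$, and take $T=n^2$. Theorem 3 of the preprint of Dhouib et al. would give regret $O(\sqrt{T/n})$. Family I in Appendix B.5 gives $\Omega(\sqrt T)$ for every policy. That bound therefore cannot hold uniformly over $\Theta$.

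## 7 Conclusion and future perspectives

For well-conditioned contexts, an unknown boundary costs $O(W/\lambda)$ scalar parameters, and this is sharp in the worst case. Three questions remain open. Can a polynomial-time policy attain the rate? What is the constant-factor rate on each individual graph? Can $k\log(en/k)$ be removed from the regret when $d$ is small?

## A Some helper results

**Lemma 1 (Union of nearly minimum cuts).** *Suppose $f(A)\ge\lambda$ for every nonempty $A\subseteq\Omega$. For nonempty $X\subseteq\Omega$, define*

$$g(X)=\min_{X\subseteq A\subseteq\Omega}f(A),\qquad Q(X)=\bigcup\{A:\ X\subseteq A\subseteq\Omega,\ f(A)\le g(X)+\lambda/2\}.$$

*Then $f(Q(X))\le3g(X)$. Moreover, $g(X\cup\{u\})>g(X)+\lambda/2$ for every $u\in\Omega\setminus Q(X)$.*

*Proof.* The second claim follows from the definition. For the first, write $g=g(X)\ge\lambda$. Choose a minimal subfamily $A_1,\dots,A_m$ with union $Q(X)$. The case $m=1$ is immediate, so let $m\ge2$.

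The private parts $P_i=A_i\setminus\bigcup_{j\ne i}A_j$ are nonempty, so $f(P_i)\ge\lambda$. For $1\le j\le m$, let $N_j$ be the set of vertices in at least $j$ of the $A_i$. It contains $X$, so $f(N_j)\ge g$. We claim that

$$\sum_{j\ge1}f(N_j)\le\sum_if(A_i),\qquad\sum_if(P_i)+\sum_{j\ge3}f(N_j)\le\sum_if(A_i).\tag{1}$$

Regard $\mu(v)$ as the weight of an edge from $v$ to an extra vertex. Then $f$ is a cut function, and it suffices to check one edge $uv$. Put $I_u=\{i:u\in A_i\}$.

The edge is counted $|I_u\triangle I_v|$ times on the right, and $\big||I_u|-|I_v|\big|$ times in $\sum_{j\ge1} f(N_j)$. This proves the first inequality.

For the second, if $|I_u|=|I_v|=1$, both sides count the edge equally often. Otherwise it leaves at most one $P_i$, and if it does, it also leaves $N_1$ or $N_2$. The previous count then applies.

The second inequality in (1) gives $m\lambda+(m-2)g\le m(g+\lambda/2)$, that is, $m\lambda/2\le2g$. The first gives $f(N_1)\le g+m\lambda/2\le3g$. Finally, $N_1=Q(X)$. ∎

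**Lemma 2 (Nash-Williams–Tutte, fractional form; see Cong and Xu [2026, Theorem 2]).** *A $\lambda$-connected weighted graph has a random spanning tree that contains each edge $e$ with probability at most $2w_e/\lambda$.*

## B Proofs of the different claims

### B.1 Containers

*Proof of Theorem 1.* Assume a target exists, since otherwise $U=\emptyset$ works. Delete the vertices that lie in no target, and add the weight of each lost edge to the mass of its surviving endpoint. This preserves $f$ on the remaining sets. Every nonempty set $A\not\ni r$ now meets some target in a proper subset, so $f(A)\ge\lambda$.

**The sampler.** Fix any target $R_0$. Give the edges independent clocks $\tau_e\in(0,\infty]$ with

$$\mathbb P(\tau_e>s)=e^{-w_eH(s)},\qquad H(s)=\int_0^se^{-\lambda u/2}\,du\le\frac2\lambda .$$

In phase $i=1,2,\dots$, use $g$ and $Q$ from Lemma 1 with $\Omega=\mathcal V\setminus R_{i-1}$.

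1. If no edge of $\partial R_{i-1}$ has a finite clock, halt. Otherwise let $e_i$ be the edge of $\partial R_{i-1}$ with the smallest clock, and call that value $s_i$. Let $X$ consist of its endpoint in $\Omega$.
2. Toss a fair coin. Suppose it shows heads and there are edges from $Q(X)$ to $\Omega\setminus Q(X)$. Then draw one proportionally to its weight, add its outer endpoint to $X$, and repeat step 2. In all other cases, end the phase with $R_i=R_{i-1}\cup Q(X)$.

Let $N$ be the number of completed phases. Output $U=R_N$ if $f(R_N)\le19F$, and $U=\emptyset$ otherwise.

**A guided run.** Fix a target $S$. For the analysis, make two changes.

First, edges with both endpoints in $S$ receive exponential clocks of rate $w_e$. All other clocks are infinite.

Second, in step 2, put $S'=S\setminus R_{i-1}$ and $y=w(Q(X),S'\setminus Q(X))$. If $y\le g(X)/3$, end the phase. Otherwise draw one of the edges counted by $y$, proportionally to its weight, add its outer endpoint to $X$, and repeat.

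In a guided run, $X\subseteq S'$ throughout. Since $S$ is connected and meets $R_0$, the run halts with $S\subseteq R_N$.

**Size of the guided container.** Let $g_i$ and $Q_i$ be the values at the end of phase $i$. We have

$$f(S'\cap Q_i)+f(S'\setminus Q_i)=f(S')+2w(S'\cap Q_i,S'\setminus Q_i)\le f(S')+\tfrac23g_i .$$

Also $f(S'\cap Q_i)\ge g_i$, because $S'\cap Q_i$ contains $X$. Therefore

$$f(S\setminus R_i)\le f(S\setminus R_{i-1})-g_i/3 .$$

Since $f(S\setminus R_0)\le f(S)+f(R_0)\le2F$, we get $\sum_ig_i\le6F$. Let $B=\bigcup_{i=0}^N\partial R_i$. By Lemma 1,

$$\max\{f(R_N),\,w(B)\}\le f(R_0)+\sum_if(Q_i)\le19F.\tag{2}$$

It remains to show that the sampler imitates a guided run with probability at least $e^{-73F/\lambda}$. The *transcript* of a run records the pairs $(e_i,s_i)$, the edges drawn in step 2, and the ends of the phases and of the run. We compare the two densities at any transcript of a guided run. Each density is the product of a factor from step 2 and a factor from the clocks.

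**Cost of step 2.** Suppose the guided run draws $e$. It does so with probability $w_e/y<3w_e/g(X)$. By Lemma 1, the sampler draws $e$ with probability at least $w_e/(6g(X))$. The ratio is at least $1/18$. When the guided run ends a phase, the sampler does so with probability at least $1/2$.

In each phase, $g(X)$ starts at $\lambda$ or more and rises by more than $\lambda/2$ with each draw. Phase $i$ therefore has at most $2g_i/\lambda$ decisions, including the last one. The total ratio from step 2 is at least $18^{-12F/\lambda}$.

**Cost of the clocks.** Put $s_{N+1}=\infty$, and for $e\in B$ define

$$a_e=\max\{s_i:\ 1\le i\le N+1,\ e\in\partial R_{i-1}\}.$$

The edges $e_i$ are distinct, and $a_{e_i}=s_i$. Up to null sets, the transcript requires exactly that $\tau_{e_i}=s_i$ for all $i$, and $\tau_e\ge a_e$ for all other $e\in B$.

Let $B_S$ be the set of edges of $B$ with both endpoints in $S$. These have $a_e<\infty$, because $S\subseteq R_N$. The clock factors of the sampler and of the guided run are respectively

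$$\prod_{i\le N}w_{e_i}e^{-\lambda s_i/2}\prod_{e\in B}e^{-w_eH(a_e)}\qquad\text{and}\qquad\prod_{i\le N}w_{e_i}\prod_{e\in B_S}e^{-w_ea_e}.$$

We claim that

$$\sum_{e\in B_S}w_ea_e\ge\frac\lambda2\sum_{i\le N}s_i .\tag{3}$$

Fix $s>0$, and let $i_1<\dots<i_m$ be the indices $i\le N$ with $s_i>s$. Suppose $m\ge1$. The nested sets $R_{i_1-1}\subset\dots\subset R_{i_m-1}$ cut $S$ into $m+1$ layers. Every layer is nonempty: the first contains $r$, and the others contain the outer endpoints of $e_{i_1},\dots,e_{i_m}$.

Each layer sends weight at least $\lambda$ to the rest of $S$. So the edges between layers weigh at least $m\lambda/2$. Each such edge lies in some $\partial R_{i_j-1}$, and hence has $a_e>s$. Thus

$$w(\{e\in B_S:a_e>s\})\ge\frac\lambda2\,\big|\{i\le N:s_i>s\}\big| .$$

This is trivial when $m=0$. Integrating over $s$ proves (3).

By (2) and (3), the ratio of the clock factors is at least $e^{-2w(B)/\lambda}\ge e^{-38F/\lambda}$. The full density ratio is therefore at least $e^{-(38+12\log18)F/\lambda}\ge e^{-73F/\lambda}$. Integrating over guided transcripts finishes the proof. ∎

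### B.2 Local entropy

We first turn containers into inner approximations. The depth-first ordering is borrowed from Herbster et al. [2008].

**Lemma 3 (Inner approximation).** *For $0<\varepsilon\le1$, there is a random set $\tilde S$ such that every target $S$ has*

$$\mathbb P\big(\tilde S\subseteq S,\ \mu(S\setminus\tilde S)\le\varepsilon F\big)\ge\tfrac14e^{-300F/(\varepsilon\lambda)}.$$

*Proof.* If there is no target, take $\tilde S=\emptyset$. Otherwise the union of all targets is $\lambda$-connected, since they share $r$. Draw a spanning tree of this union from Lemma 2. Independently, draw $U$ as in B.1, and list its vertices in a depth-first order of the tree.

Put $h=\varepsilon\lambda/8$. Split the list greedily into consecutive blocks, each a singleton or of mass at most $h$. Any two consecutive blocks have total mass above $h$, so there are at most $1+304F/(\varepsilon\lambda)$ blocks. Include each block in $\tilde S$ independently with probability $1/2$.

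Fix a target $S$. By Markov's inequality, with probability at least $1/2$ the tree has at most $4F/\lambda$ edges in $\partial S$. A depth-first tour traverses each edge twice. So membership in $S$ changes at most $8F/\lambda$ times along the list, and the blocks split by $S$ have total mass at most $\varepsilon F$.

It now suffices that $S\subseteq U$ and that exactly the blocks contained in $S$ are selected. The three events hold together with probability at least

$$\tfrac12\,e^{-73F/\lambda}\,2^{-1-304F/(\varepsilon\lambda)}\ge\tfrac14e^{-300F/(\varepsilon\lambda)}.\qquad∎$$

*Proof of Proposition 1.* The set $\mathcal T_D$ is a cone, so take $\rho=1$. Let $\Theta^0$ be the center of the ball. We construct one random matrix $\tilde\Theta$ such that every $\Theta\in\mathcal T_D$ in the ball has

$$\mathbb P\big(\|\tilde\Theta-\Theta\|_F\le1/5\big)\ge e^{-C_0D}.\tag{4}$$

These events are disjoint for matrices more than $1/2$ apart, so (4) proves the proposition.

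Let $\Theta$ take the values $\vartheta_1,\dots,\vartheta_k$ on the clusters $\mathcal C_1,\dots,\mathcal C_k$ of a partition with $D(\mathcal P)\le D$. We give it a description in four parts.

*Connectivity.* Let $\Lambda=\{2^jw_e:e\in\mathcal E,\ 0\le j\le\lceil\log_2|\mathcal E|\rceil\}$. If $\lambda(\mathcal P)$ is finite, it is the weight of a nonempty edge set, so we can choose $\lambda\in\Lambda\cap(\lambda(\mathcal P)/2,\lambda(\mathcal P)]$. Otherwise choose $\lambda=\max\Lambda\ge w(\mathcal E)$. In both cases the clusters are $\lambda$-connected and $w(\partial\mathcal P)\le2D\lambda$. There are at most $n^4\le e^{4D}$ choices.

*Roots and sizes.* Let $r_a$ minimize $\|\vartheta_a-\theta^0_v\|$ over $v\in\mathcal C_a$, and order the clusters by their roots. Record $k$, the roots, and the sizes $n_a=|\mathcal C_a|$. There are at most $D$ values of $k$, and at most $\binom nk^2\le e^{2D}$ choices for each.

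*Values.* By the choice of roots, the vector $z=(\sqrt{n_a}(\vartheta_a-\theta^0_{r_a}))_{a\le k}$ lies in the unit ball of $\mathbb R^{kd}$. Record a point $z'$ within $1/10$ of $z$, from a fixed net of size at most $21^{kd}\le21^D$. Put $\vartheta'_a=\theta^0_{r_a}+z'_a/\sqrt{n_a}$, and let $\Theta'$ equal $\vartheta'_a$ on $\mathcal C_a$. Then $\|\Theta'-\Theta\|_F\le1/10$.

*Budgets.* Define masses $\mu_a(v)=D\lambda\|\vartheta'_a-\theta^0_v\|^2$. They depend only on the data recorded so far. Let $F_a$ be the least positive multiple of $\lambda$ that is at least $w(\partial\mathcal C_a)+\mu_a(\mathcal C_a)$. Then

$$\sum_aF_a\le4D\lambda+D\lambda\|\Theta'-\Theta^0\|_F^2+k\lambda\le7D\lambda .$$

There are at most $2^{7D}$ such sequences.

Altogether there are at most $e^{CD}$ descriptions. Draw one uniformly. For each $a$, independently draw $\tilde S_a$ from Lemma 3 with parameters $(r_a,\mu_a,\lambda,F_a)$ and $\varepsilon=1/700$. Let $\tilde\Theta$ equal $\vartheta'_a$ on $\tilde S_a$, resolving overlaps arbitrarily, and equal $\Theta^0$ elsewhere.

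With probability at least $e^{-C_0D}$, the description is that of $\Theta$ and all $k$ approximations succeed. The sets $\tilde S_a\subseteq\mathcal C_a$ are then disjoint, and

$$\|\tilde\Theta-\Theta'\|_F^2=\frac1{D\lambda}\sum_a\mu_a(\mathcal C_a\setminus\tilde S_a)\le\frac1{100}.$$

This proves (4). ∎

### B.3 Oracle inequality

*Proof of Theorem 2.* For a candidate $\tilde\Theta$, put

$$\Delta(\tilde\Theta)=\|\tilde\Theta-\Theta\|_n,\qquad\delta_s=\langle\tilde\theta_{v(s)}-\theta_{v(s)},x(s)\rangle,\qquad\ell(\tilde\Theta)=\sum_{s\le t}\big(\delta_s^2-2\delta_s\eta(s)\big).$$

Algorithm 1 minimizes $\ell(\tilde\Theta)+\alpha D$. Given the first $s-1$ rounds, Assumptions 1 and 2 place the mean of $\delta_s^2$ between $\gamma\Delta^2$ and $\chi\gamma\Delta^2$.

Since $|\delta_s|\le2$, averaging over the noise gives

$$\mathbb E_{\eta(s)}\,e^{-(\delta_s^2-2\delta_s\eta(s))/4}\le e^{-\delta_s^2/8}\le1-\delta_s^2/12 .$$

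Successive conditioning yields

$$\mathbb E\,e^{-\ell(\tilde\Theta)/4}\le e^{-\gamma t\Delta^2/12},\qquad\mathbb E\,\ell(\tilde\Theta)\le\chi\gamma t\Delta^2.\tag{5}$$

Let $\rho^2=D/(\chi\gamma t)$. Applying Proposition 1 a total of $j+1$ times covers $\mathcal T_D\cap\{\Delta\le2^j\rho\}$ by $e^{C_0D(j+1)}$ balls of radius $\rho/2$. Each contains at most one point of $\mathcal N_{t,D}$. Hence

$$\sum_{\tilde\Theta\in\mathcal N_{t,D}}e^{-\gamma t\Delta^2/24}\le e^{C_0D}+\sum_{j\ge1}\exp\Big(C_0D(j+1)-\frac{D4^{j-1}}{24\chi}\Big)\le e^{C_2D\log(e\chi)}$$

for a universal $C_2$. The last step uses $\sup_j\{(C_0+1)(j+1)-4^{j-1}/(24\chi)\}\le C\log(e\chi)$.

Take $C_1=4(C_2+1)$, and define

$$Z(D,\tilde\Theta)=\frac{\gamma t\Delta(\tilde\Theta)^2}{24}-\frac{\ell(\tilde\Theta)+\alpha D}4 .$$

By (5), $\sum_{D,\tilde\Theta}\mathbb E\,e^{Z(D,\tilde\Theta)}\le\sum_{D\ge1}e^{-D}\le1$. Jensen's inequality shows that $Z$ has nonpositive mean at the selected pair. By minimality, every fixed $D$ and $\Theta^\circ\in\mathcal N_{t,D}$ therefore satisfy

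$$\gamma t\,\mathbb E\|\hat\Theta(t)-\Theta\|_n^2\le6\big(\chi\gamma t\,\Delta(\Theta^\circ)^2+\alpha D\big).$$

Given $\mathcal P$, take $D=\lceil D(\mathcal P)\rceil$ and choose $\Theta^\circ$ within $\rho$ of $\overline\Theta_{\mathcal P}$. Then $\Delta(\Theta^\circ)^2\le2\|\Theta-\overline\Theta_{\mathcal P}\|_n^2+2\rho^2$, which gives the theorem. ∎

**Remark (Denoising).** Suppose one observes $\Theta$ plus standard Gaussian noise in each entry. For the excess squared loss, (5) holds with $\gamma t=\chi=1$ and $\Delta=\|\tilde\Theta-\Theta\|_F$. The same proof, using nets of all of $\mathcal T_D$, gives $\mathbb E\|\hat\Theta-\Theta\|_F^2\le CD(\mathcal P)$ under Assumption 3. No bound on the rows is needed.

### B.4 Regret bound

*Proof of Theorem 3.* The first round costs at most 2. For $t\ge2$, write $\theta=\theta_{v(t)}$ and $u=\hat\theta_{v(t)}(t-1)$. The instantaneous regret is at most $\langle\theta-u,x_\theta-x_u\rangle$. Both vectors are determined before $\mathcal A(t)$ is drawn. By Cauchy–Schwarz and Assumption 2, the mean of this quantity is at most

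$$2\sqrt{\chi\gamma\,\mathbb E\|\hat\Theta(t-1)-\Theta\|_n^2}.$$

Apply Theorem 2 with the true partition, and sum over $t$. ∎

### B.5 Lower bounds

*Proof of Theorem 4.* We use the standard arguments of Assouad and Fano. The played arm is one of two arms, each with second moment $I/d$. So for any policy, the chain rule bounds the divergence between the laws of $T$ rounds by

$$\mathrm{KL}(\mathbb P_\Theta\,\|\,\mathbb P_{\Theta'})\le\frac Td\|\Theta-\Theta'\|_n^2.\tag{6}$$

We give one family of instances for each term.

**Family I.** Take $k$ disjoint cliques of size $b=\lfloor n/k\rfloor$ or $b+1$. Give each clique an arbitrary vector in $\{-h,h\}^d$. There are $m=kd$ free signs, and the boundary is empty.

**Family II.** Let $m=\lfloor W/\lambda\rfloor\ge2$. Take $m+2$ cliques of size $b=\lfloor n/(m+2)\rfloor\ge3\lambda$ or $b+1$. Two of them are hubs, with vectors $he_1$ and $-he_1$. Join every other clique to each hub by a matching of $\lambda$ edges.

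Each of these $m$ cliques takes the vector of either hub and joins its cluster. This gives two $\lambda$-connected clusters, boundary $m\lambda\le W$, and $m$ free signs.

**Estimation in Families I and II.** Choose $h^2=nd/(16Tb)$, so that all rows lie in the unit ball. Draw the signs uniformly. Each sign controls between $b$ and $2b$ entries. By (6), flipping one sign gives divergence at most $1/2$.

By Pinsker's inequality, any estimate of such an entry has error at least $h$ with probability at least $1/4$. Thus the average risk satisfies

$$\mathbb E\|\hat\Theta-\Theta\|_n^2\ge\frac{mbh^2}{4n}=\frac{md}{64T}.\tag{7}$$

**Regret in Families I and II.** All rows have a common norm $\beta$, equal to $h\sqrt d$ in Family I and to $h$ in Family II. Since $b\ge n/(2k)$ and $b\ge n/(4m)$ respectively, both families have $\beta\le\sqrt{md/T}$.

For the two arms $z,z'$, put $\zeta=\mathbb E\max(z_1,z_1')$. Jensen's and Hölder's inequalities give

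$$\zeta\ge\tfrac12\mathbb E|z_1|\ge\tfrac12(\mathbb Ez_1^2)^{3/2}(\mathbb Ez_1^4)^{-1/2}\ge\frac1{2\sqrt{3d}} .$$

Given the past, let $\zeta u_v$ be the mean arm that the policy would play if user $v$ arrived. Rotation invariance gives $\|u_v\|\le1$. The conditional regret for that user is

$$\zeta\big(\beta-\langle\theta_v,u_v\rangle\big)\ge\frac\zeta{2\beta}\|\theta_v-\beta u_v\|^2.$$

The matrix with rows $\beta u_v$ is an estimator, so (7) applies to it. Summing over rounds bounds the average regret below by $\zeta md/(128\beta)\ge\sqrt{mT}/C$. The larger of the two values of $m$ gives the regret claim.

**Family III.** Let $M=\lfloor n/(2k)\rfloor$. If $M<4$, then $k\log(en/k)=O(kd)$ and Family I suffices.

Otherwise take $k-1$ groups of $M$ vertices, and make the remaining vertices a clique. Join each group vertex to $\lambda$ clique vertices. In each group, choose one vertex uniformly, make it a singleton cluster, and give it the vector $he_1$. All other vertices form one $\lambda$-connected cluster with vector 0. The boundary is $(k-1)\lambda\le W$.

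Take $h^2=nd\log M/(8T)\le1$, and condition on the choices in all groups but one. By (6), the $M$ remaining hypotheses have pairwise divergence at most $\frac14\log M$. Fano's inequality shows that any decoder errs with probability at least $1/4$.

If the hypothesis nearest to $\hat\Theta$ on that group is wrong, the squared Frobenius error there is at least $h^2/2$. Summing over groups gives

$$\mathbb E\|\hat\Theta-\Theta\|_n^2\ge\frac{(k-1)d\log M}{64T}.$$

Since $M^3\ge en/k$, this supplies the remaining term. The largest of the three estimation bounds is at least their average.

**Centrality of the three families.** In a clique of size at least $2\lambda$, an electrical flow between two probability vectors has energy at most $1/\lambda$. A unit flow spread evenly over $\lambda$ edges has energy $1/\lambda$. Within any of our clusters, two vertices are linked through at most three cliques and two such edge sets. Their effective resistance is therefore at most $5/\lambda$.

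By convexity, $L^\dagger_{vv}\le\max_u(e_v-e_u)^\top L^\dagger(e_v-e_u)\le5/\lambda$, where $u$ ranges over the cluster. Singleton clusters have infinite centrality. Thus $c\ge\lambda/5$, and all three families lie in $\mathcal I$. ∎
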